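\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Near-Optimal Energy Usage via Private Adaptive Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive pricing promises to coordinate electricity users without learning about them. Its standard form has no formal privacy guarantee, and it can fail for on/off devices, whose demand jumps with the price. We give a price update that reads only noisy totals and is $\mu$-Gaussian differentially private, for any $0<\mu\le1$. Each user's demand need only be bounded and decreasing in the price, and the system cost convex and $1$-Lipschitz in some norm. For $N$ users and $T$ periods, the operator posts one price vector after $O(T^2\log^3(NT))$ broadcasts, and each user adds a small random offset to it. With high probability, the responses clear the market up to $O(\Gamma\log^2(NT)/\mu)$, where $\Gamma$ is the size of the Gaussian noise that hides one user in a single reading of the total load. If the users exactly minimize their costs, convex or not, the welfare loss obeys the same bound. For peak pricing of devices with bounded energy, this loss is polylogarithmic in both $N$ and $T$. When $N\ge2T/\mu$, the welfare bound is worst-case optimal up to polylogarithmic factors. At constant $\mu$, this remains true even against personalized linear prices set with full information. The constants are large, and the operator's computations are treated as exact.
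\end{abstract}

\section{Introduction}

An operator who wants a group of users to consume electricity efficiently can broadcast a price, observe the total response, and revise the price. Li, Motoki and Zhang~\cite{LMZ}, building on~\cite{MKWS}, analyze such a negotiation. Their aim is to reach the social optimum while the users stay private, run controllers that need not be convex, and face system costs such as the peak load. They conjecture that, on the users' side, strictly decreasing demand is enough for their update to converge.

Two obstacles to this aim remain even when the update converges. First, exact totals are not private: someone who knows the other users can subtract them. Second, the optimality guarantee of~\cite{LMZ} requires a unique best response at every price, which fails for any device that chooses among finitely many schedules. Suppose that $N$ identical heaters must each run in one of two periods. Under a common price and a common tie-breaking rule, they all choose the same period, and the peak is too high by about $N/2$. Independent coin flips still leave an excess of order $\sqrt N$.

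This paper removes both obstacles with a new price update. The main result is that \emph{coordinating the users privately costs no more, up to logarithmic factors, than privately reading their total load once.} The demand of a user must be decreasing, but it may be discontinuous and need not come from any cost function. We also prove lower bounds that match up to logarithmic factors, for every norm and every symmetric convex body of possible loads. One of them applies to an operator who knows everything and sets a separate linear price for each user. In the worst case, then, such knowledge is worth only a polylogarithmic factor at a constant privacy level.

Later work on adaptive pricing allows nonsmooth system costs but keeps smooth, strictly convex users~\cite{LWMJZ}; related dynamics for monotone operators are analyzed in~\cite{Hough}. For nonconvex users, approximately clearing prices exist by the Shapley--Folkman theorem~\cite{Starr}, and they have been studied in local energy markets~\cite{SM}. Vector balancing~\cite{Ban,DNTT} gives sharper rounding bounds, but it works with the individual schedules of the indifferent users. Generic valuations limit over-demand for certain substitutes preferences~\cite{HMRRV}. None of these results provides formal privacy.

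The closest work is on private allocation. Private dual decomposition~\cite{HHRW,HZ} already has errors that are essentially independent of $N$; see also~\cite{HTP} for convex charging problems. Its output is an average of many responses, which an on/off device cannot run, and independent rounding brings back the $\sqrt N$ error. The private auction of~\cite{HHRRW} gives integral allocations for gross substitutes. For matchings it needs a supply of order $\alpha^{-3}$ per good to lose $\alpha$ per user, under pure differential privacy. Under Gaussian privacy we obtain order $\alpha^{-1}$ and allow complements. For smooth convex objectives, private points with a small Euclidean gradient are found in~\cite{Arora}. To our knowledge, no earlier private method has polylogarithmic loss for the actual responses of general nonconvex users.

The proof has three parts. An outer loop adds a penalty for moving the price and halves the distance to an approximate equilibrium. This follows Ekeland's principle~\cite{Ekeland} and recursive regularization~\cite{AZ,Arora}. An inner search combines Gaussian smoothing~\cite{ALST} with centroid cuts~\cite{BV}, so that its error is a Gaussian width and its length is polylogarithmic in $N$. Gaussian widths appear in private optimization in~\cite{TTZ}, and noisy cutting planes in~\cite{MOSZ}. Finally, \emph{privacy itself breaks the ties}: a private price cannot track the offset of any one user, so it is unlikely to land on a jump of that user's demand. This is a use of the principle that privacy prevents overfitting~\cite{DFHPRR}.

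Section~\ref{sec:model} gives the model and the algorithm, and Section~\ref{sec:theory} proves the upper and lower bounds. Section~\ref{sec:cases} applies them to peak pricing and capacity limits, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and Pricing Updates}\label{sec:model}

Throughout, $|\cdot|$ is the Euclidean norm, $Z$ is a standard Gaussian vector, and $C$ and $c_0$ denote positive absolute constants.

\subsection{Global Optimization Problem}

There are $N$ users and $T$ periods. Loads are measured in a norm $\|\cdot\|$ on $\R^T$. Prices are measured in the dual norm $\|\cdot\|_*$, whose closed unit ball is $K$. The system cost $g:\R^T\to\R$ is public, convex and $1$-Lipschitz in $\|\cdot\|$. Any other Lipschitz constant is a change of the unit of money. The peak cost $g(z)=\max_t z_t$ qualifies with the norm $\|\cdot\|_\infty$, without smoothing.

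Every user's load lies in a public, origin-symmetric convex body $\cC$. If user $i$ has a compact feasible set $\cX_i\subset\cC$ and a lower semicontinuous cost $f_i:\cX_i\to\R$, the social problem is
\begin{equation}\label{eq:social}
\OPT=\min_{x_i\in\cX_i}\ \sum_i f_i(x_i)+g\Big(\sum_i x_i\Big).
\end{equation}
Neither $\cX_i$ nor $f_i$ is assumed convex. We also use the relaxed value $\OPT_{\rm rel}\le\OPT$. It is the infimum of $\sum_i\E f_i(\hat x_i)+g(\sum_i\E\hat x_i)$ over finitely supported random loads $\hat x_i\in\cX_i$.

\subsection{User's Optimization Problem}

At a price $p$, user $i$ responds with a load $x_i(p)$.

\begin{assumption}\label{as:dec}
Each $x_i:\R^T\to\cC$ is Borel measurable and decreasing, meaning that $(x_i(p)-x_i(q))\cdot(p-q)\le0$ for all $p,q$.
\end{assumption}

We call the user \emph{cost minimizing} if, for every $p$,
\begin{equation}\label{eq:user}
x_i(p)\in\arg\min_{x\in\cX_i}\ f_i(x)+p\cdot x .
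\end{equation}
Adding the optimality inequalities at $p$ and $q$ shows that such a user satisfies Assumption~\ref{as:dec} under any fixed measurable tie-breaking rule.

\subsection{Private Measurements}

\begin{definition}[Gaussian differential privacy~\cite{DRS}]
An output is $\mu$-private if, for any two populations that differ in one user, its two laws are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. An allocation is jointly $\mu$-private~\cite{KPRU} if, whenever user $i$ is changed, this holds for the loads of all the other users.
\end{definition}

This notion implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$. It also bounds the total variation distance between the two laws by $\mu/\sqrt{2\pi}<0.4\mu$.

To hide one user in a total, one adds Gaussian noise whose covariance ellipsoid contains $\cC$. The least expected size of such noise is
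\begin{equation}\label{eq:Gamma}
\Gamma=\inf\big\{\E\|\Sigma^{1/2}Z\|:\ \Sigma\succ0,\ \ x\cdot\Sigma^{-1}x\le1\text{ for all }x\in\cC\big\}.
\end{equation}
Fix a feasible $\Sigma$ with $w=\E\|\Sigma^{1/2}Z\|\le2\Gamma$. To describe and analyze the algorithm, we use the load coordinates $\Sigma^{-1/2}x$ and divide the norm and all costs by $w$. This preserves the Lipschitz constant of $g$ and the dual norms of prices. In these \emph{normalized units},
\begin{equation}\label{eq:units}
|x|\le1\text{ on }\cC,\qquad \E\|Z\|=1,\qquad \|x\|\le2|x|,\qquad |p|\le2\|p\|_* .
\end{equation}
The last two bounds hold because any seminorm $\phi$ satisfies $\phi(x)\le\sqrt{\pi/2}\,|x|\,\E\phi(Z)$, as one sees from a supporting linear functional at $x$.

Given $\mu\in(0,1]$ and a failure probability $\beta\in(0,1)$, put $L=\log(16NT/\beta)$ and
\begin{gather*}
\nu=\frac{\beta}{16NT},\qquad J=\lceil4\log_2(1/\nu)\rceil,\qquad \theta=\frac1{4N+1440J},\qquad n=\max\{10^8,\lceil T\log(1/\theta)\rceil\},\\
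R=2\cdot10^5Jn^2,\qquad \sigma=\frac{2\sqrt R}{\mu},\qquad a=\sqrt{8\log(4R/\beta)},\\
\gamma=\frac{\sigma a}{n},\qquad \tau=\gamma\sqrt n,\qquad G=240\gamma,\qquad \Lambda=2N+(2J+1)G .
\end{gather*}
Then $J=O(L)$, $R=O(T^2L^3)$ and $1\le\gamma=O(L/\mu)$. Also $2\Lambda\theta\le\gamma$.

By Auerbach's lemma there are prices $e_1,\dots,e_T$ with $\|e_t\|_*=1$ and $\|x\|\le\sum_t|e_t\cdot x|$ for all $x$. Before the negotiation, user $i$ draws an offset $\xi_i=\sum_t\zeta_{it}e_t$, where the $\zeta_{it}$ are independent and uniform on $[0,\nu]$. The offset stays fixed and secret. When the operator broadcasts $q$, it receives only
\begin{equation}\label{eq:total}
\sum_i x_i(q+\xi_i)+\sigma Z,
\end{equation}
with fresh noise each time. A trusted meter or a secure summation can supply this total. The privacy guarantee concerns the negotiation, and not the later metering of actual consumption.

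\subsection{Price Update}

Call a set-valued map $A$ on $\R^T$ \emph{regular} if it has nonempty convex values, bounded range and closed graph, and if it is increasing: $(b-b')\cdot(q-q')\ge0$ whenever $b\in A(q)$ and $b'\in A(q')$. Sums of regular maps are regular, and so are subdifferentials of Lipschitz convex functions. A \emph{zero} of $A$ is a point $u$ with $0\in A(u)$.

Let $\bar x_i(q)$ be the convex hull of all limits of $x_i(q_k)$ with $q_k\to q$. This fills in the jumps of the demand. We have $x_i(q)\in\bar x_i(q)\subset\cC$, and $-\bar x_i$ is regular. Define the supplier's profit $s$ and the excess supply $A_0$ by
\[
s(q)=\max_{\|z\|\le\Lambda}\ q\cdot z-g(z),\qquad A_0(q)=\partial s(q)-\sum_i\bar x_i(q+\xi_i).
\]
The set $\partial s(q)$ consists of the maximizers $z$.

Let $P_c$ be the subdifferential of the penalty $q\mapsto G\|q-c\|_*$. Any $b\in P_c(q)$ satisfies $\|b\|\le G$ and $b\cdot(q-c)=G\|q-c\|_*$. The operator produces prices $p_0,p_1,\dots,p_J$ and the maps
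\begin{equation}\label{eq:maps}
B_j=A_j+P_{p_j},\qquad A_{j+1}=B_j+P_{p_{j+1}}\qquad(0\le j<J).
\end{equation}
These maps are regular, and their values have norm at most $2\Lambda$.

The operator knows every term of $B_j$ except the demand, and it fixes measurable selections of these terms. One broadcast of $q$ therefore gives a \emph{reading} $b(q)+\sigma Z$, where $b(q)\in B_j(q)$.

The search for the next price uses the function
\begin{equation}\label{eq:psi}
\psi(v)=1+\sup_y\ \big(v\cdot y-\E\|y+Z\|\big),\qquad v\in K.
\end{equation}
For a covariance matrix $S$, write $|y|_S=\sqrt{y\cdot Sy}$. Algorithm~\ref{alg} keeps a weight on candidate prices. A small imbalance tilts the weight, and a large imbalance removes part of its support.

\begin{algorithm}[ht]
\caption{Private Adaptive Pricing}\label{alg}
\begin{algorithmic}[1]
\State $p_0=0$
\For{$j=0,\dots,J-1$}
\State $p_{j+1}=\textsc{Search}(B_j,p_j,4\cdot2^{-j})$
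\EndFor
\State Post $p=p_J$. User $i$ consumes $x_i(p+\xi_i)$.
\Statex
\Procedure{Search}{$B,c,\rho$}
\State $W(v)=e^{-n\psi(v)}$ for $v\in K$
\While{fewer than $n^2$ steps have been made}
\State Let $m$ and $S$ be the mean and covariance of the density proportional to $W$.
\State Take a reading $y$ of $B$ at $q=c+\rho m$.
\If{$|y|_S\le3\tau$} \Comment{step}
\State Take a new reading $y'$ at $q$, and multiply $W(v)$ by $\exp(-y'\cdot(v-m)/(\sigma a))$.
\Else \Comment{cut}
\State Let $\bar y$ be the average of $1600n$ new readings at $q$.
\State Set $W(v)=0$ wherever $\bar y\cdot(v-m)>|\bar y|_S/10$.
\State If more than $120n$ cuts have been made, return $c$.
\EndIf
\EndWhile
\State Return the average of the $n^2$ prices $q$ at which steps were made.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

The theorems are stated in the original units, and the lemmas in normalized units.

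\subsection{Market Clearing and Social Welfare}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:dec} holds and that $g$ is convex and $1$-Lipschitz. Let $\mu\in(0,1]$, $\beta\in(0,1)$, $L=\log(16NT/\beta)$ and
\[
\Delta=C\,\Gamma L^2/\mu .
\]
Algorithm~\ref{alg} uses at most $CT^2L^3$ broadcasts. Its transcript is $\mu$-private, and the final loads $x_i^\circ=x_i(p+\xi_i)$ are jointly $\mu$-private. With probability at least $1-\beta$, the following hold.
\begin{enumerate}
\item There are a supply $z$ and a marginal cost $u\in\partial g(z)$ such that
\[
\Big\|\sum_i x_i^\circ-z\Big\|\le\Delta,\qquad \|p+\xi_i-u\|_*\le\frac1{8N}\quad\text{for all }i .
\]
\item If the users are cost minimizing, then
\[
\sum_i f_i(x_i^\circ)+g\Big(\sum_i x_i^\circ\Big)\le\OPT_{\rm rel}+\Delta\le\OPT+\Delta .
\]
\end{enumerate}
\end{theorem}

The first statement is an approximate form of the equilibrium condition $p=\nabla g(\sum_i x_i(p))$ of~\cite{LMZ}, which may have no exact solution when demand jumps. In the second, $\Delta$ bounds the total loss of the whole population.

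We use three lemmas. The first describes one search and is proved in the Appendix. Call a price $u$ \emph{calm} for $B$ if $B(u)$ has an element of norm at most $G$.

\begin{lemma}\label{lem:search}
Let $B$ be regular, with values of norm at most $2\Lambda$ and with a zero in $c+\rho K$. With probability at least $1-\beta/(2J)$, $\textsc{Search}(B,c,\rho)$ completes $n^2$ steps, and their prices $q_l$ satisfy
\begin{equation}\label{eq:regret}
\frac1{n^2}\sum_{l=1}^{n^2}b(q_l)\cdot(q_l-u)\le30\gamma\rho\qquad\text{for every calm }u\in c+\rho K .
\end{equation}
\end{lemma}

The bound holds for all calm points at once, so $u$ may depend on the outcome of the search. This is what allows the price to be localized without a potential function or strong convexity.

\begin{lemma}\label{lem:halve}
For any fixed offsets, with probability at least $1-\beta/2$, the map $A_J$ has a zero $u$ with $\|u-p_J\|_*\le2^{-J}$.
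\end{lemma}

\begin{proof}
We start with an observation about penalties. Let $A$ be regular with a zero $u'$, and let $c$ be any price. Since $A$ is increasing and the penalty is convex,
\begin{equation}\label{eq:coercive}
b\cdot(q-u')\ge G\big(\|q-c\|_*-\|u'-c\|_*\big)\qquad\text{for all }b\in(A+P_c)(q).
\end{equation}
It follows that
\begin{equation}\label{eq:newzero}
A+P_c\text{ has a zero }u''\text{ with }\|u''-c\|_*\le\|u'-c\|_* .
\end{equation}
To see this, take a closed ball $Q$ about $c$ of radius greater than $\|u'-c\|_*$. Kakutani's theorem gives $u''\in Q$ and $b\in(A+P_c)(u'')$ such that $u''$ minimizes $q\mapsto b\cdot q$ on $Q$. Then $b\cdot(u''-u')\le0$, and \eqref{eq:coercive} gives the distance bound. Hence $u''$ is interior to $Q$, which forces $b=0$.

Now we show by induction that $A_j$ has a zero $u_j$ within $r=2^{-j}$ of $p_j$. For $j=0$, apply Kakutani's theorem on $K\times N\cC$ to the map
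\[
(q,z)\mapsto\partial g(z)\times\sum_i\bar x_i(q+\xi_i).
\]
At a fixed point, $q\in\partial g(z)$ and $\|z\|\le\Lambda$, so $z\in\partial s(q)$. Thus $q\in K$ is a zero of $A_0$.

Suppose the claim holds for $j$. By \eqref{eq:newzero}, $B_j$ has a zero $u'$ within $r$ of $p_j$. Conditionally on the past, Lemma~\ref{lem:search} applies with $\rho=4r$. Assume that its conclusion holds. The right side of \eqref{eq:regret} is then $Gr/2$.

The point $u_j$ is calm for $B_j$. Combining \eqref{eq:regret} at $u_j$ with \eqref{eq:coercive} for $A_j$ gives
\[
\|p_{j+1}-p_j\|_*\le\frac1{n^2}\sum_l\|q_l-p_j\|_*\le\frac{3r}2 .
\]
By \eqref{eq:newzero} again, $A_{j+1}$ has a zero $u_{j+1}$ with
\[
\|u_{j+1}-p_{j+1}\|_*\le\|u'-p_{j+1}\|_*\le5r/2 .
\]
So $u_{j+1}\in p_j+4rK$. There is also $b\in B_j(u_{j+1})$ with $-b\in P_{p_{j+1}}(u_{j+1})$, so $u_{j+1}$ is calm for $B_j$. Since $B_j$ is increasing,
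\[
G\|u_{j+1}-p_{j+1}\|_*=b\cdot(p_{j+1}-u_{j+1})\le\frac1{n^2}\sum_l b(q_l)\cdot(q_l-u_{j+1})\le\frac{Gr}2 .
\]
This proves the claim for $j+1$. A union bound over the $J$ searches completes the proof.
\end{proof}

Lemma~\ref{lem:halve} concerns the filled-in demand at a nearby price. If the posted price were close to a jump, the actual demand could be very different. Privacy makes this unlikely.

\begin{lemma}\label{lem:ties}
With probability at least $1-\beta/2$, for every $u$ with $\|u-p\|_*\le\nu^4$ and all $y_i\in\bar x_i(u+\xi_i)$,
\[
\sum_i\|y_i-x_i(p+\xi_i)\|\le2 .
\]
\end{lemma}

\begin{proof}
Put $h=\nu^3$ and
\[
D_i(q)=\sum_t e_t\cdot\big(x_i(q-he_t)-x_i(q+he_t)\big).
\]
Each summand lies in $[0,4]$, by Assumption~\ref{as:dec} and \eqref{eq:units}. Let $\|q'-q\|_*\le\nu^4$ and $y\in\bar x_i(q')$. The decreasing property, applied to $q'$ and $q\pm he_t$, gives
\[
e_t\cdot x_i(q+he_t)-4\nu\le e_t\cdot y\le e_t\cdot x_i(q-he_t)+4\nu .
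\]
The number $e_t\cdot x_i(q)$ satisfies the same bounds without the terms $4\nu$. Summing over $t$, we obtain
\begin{equation}\label{eq:osc}
\|y-x_i(q)\|\le D_i(q)+4T\nu .
\end{equation}

Along any line in direction $e_t$, the function $e_t\cdot x_i$ is nonincreasing with values in $[-2,2]$. The $t$th summand of $D_i$ therefore integrates to at most $8h$ along that line. Hence, for every fixed $q$,
\begin{equation}\label{eq:fixed}
\E D_i(q+\xi_i)\le8Th/\nu=8T\nu^2 .
\end{equation}

The posted price depends on $\xi_i$, so \eqref{eq:fixed} cannot be applied to it directly. Let $\E_i$ denote expectation in the experiment where user $i$'s term is left out of every total \eqref{eq:total}. In that experiment, $p$ is independent of $\xi_i$.

Let $\mathcal L$ be the likelihood ratio of the true experiment to this one, for the offsets and the transcript together. Given the offsets and the past, each total is shifted by a vector $d$ with $|d|\le1$. Its factor in $\mathcal L$ has conditional second moment $e^{|d|^2/\sigma^2}$. A search uses at most $2n^2+(120n+1)(1600n+1)\le R/J$ broadcasts, so there are at most $R$ factors. Thus $\E_i\mathcal L^2\le e^{R/\sigma^2}=e^{\mu^2/4}\le2$. By Cauchy--Schwarz, $D_i\le4T$ and \eqref{eq:fixed},
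\[
\E D_i(p+\xi_i)\le\big(2\,\E_i[D_i(p+\xi_i)^2]\big)^{1/2}\le(2\cdot4T\cdot8T\nu^2)^{1/2}=8T\nu .
\]
By Markov's inequality, $\sum_iD_i(p+\xi_i)\le1$ except with probability $8NT\nu=\beta/2$. Now sum \eqref{eq:osc} over $i$ and use $4NT\nu\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As just noted, there are at most $R=O(T^2L^3)$ broadcasts. Fix the offsets. Changing one user changes each total by at most $2$ in Euclidean norm, so each total is $(2/\sigma)$-private. Under adaptive composition, Gaussian privacy parameters add in squares~\cite{DRS}. The transcript therefore has parameter $2\sqrt R/\sigma=\mu$. The other users' loads are functions of the transcript and of their own demands and offsets, which gives joint privacy.

With probability at least $1-\beta$, the conclusions of Lemmas~\ref{lem:halve} and~\ref{lem:ties} both hold. Let $u$ be the zero from Lemma~\ref{lem:halve}. Since $A_J$ is $A_0$ plus $2J$ penalties, there are $z\in\partial s(u)$ and $y_i\in\bar x_i(u+\xi_i)$ with $\|z-\sum_iy_i\|\le2JG$. Then $\|z\|\le2N+2JG<\Lambda$. So $z$ is an interior maximizer in the definition of $s(u)$, and $u\in\partial g(z)$. In particular, $\|u\|_*\le1$.

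Write $X=\sum_ix_i^\circ$. Because $2^{-J}\le\nu^4$, Lemma~\ref{lem:ties} gives
\[
\|X-z\|\le\Delta_0:=2JG+2=O(L^2/\mu).
\]
Moreover $\|p+\xi_i-u\|_*\le\nu^4+T\nu\le1/(8N)$. This is the first statement.

For the second, take finitely supported random loads $\hat x_i\in\cX_i$ and put $\hat X=\sum_i\E\hat x_i$. By \eqref{eq:user} and $\|x_i^\circ-\hat x_i\|\le4$,
\[
\sum_if_i(x_i^\circ)\le\sum_i\E f_i(\hat x_i)+u\cdot(\hat X-X)+\tfrac12 .
\]
The Lipschitz and subgradient inequalities give
\[
g(X)\le g(z)+\Delta_0\le g(\hat X)-u\cdot(\hat X-z)+\Delta_0\le g(\hat X)-u\cdot(\hat X-X)+2\Delta_0 .
\]
Adding the two inequalities bounds the loss by $2\Delta_0+\frac12$. Returning to the original units multiplies load norms and costs by $w\le2\Gamma$.
\end{proof}

\subsection{Optimality of the Welfare Bound}

The quantity $\Gamma$ is unavoidable for two separate reasons. Linear prices force a loss of about $\Gamma$, and privacy forces a loss of about $\Gamma/\mu$.

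\begin{theorem}\label{thm:lower}
Fix any norm and any origin-symmetric convex body $\cC$. Let $g=\|\cdot\|$ and $\ell=c_0\Gamma/\log^{7/2}(2T)$.
\begin{enumerate}
\item For $N\ge T$, there are cost-minimizing users whose social cost is at least $\OPT+\ell$ under all personalized linear prices and all tie-breaking rules.
\item Let $0<\mu\le1$ and $N\ge2T/\mu$. For every jointly $\mu$-private mechanism, there is a population on which the social cost is at least $\OPT+\ell/\mu$ with probability at least $1/15$. This holds even if the mechanism sees all the data and assigns feasible loads directly.
\end{enumerate}
\end{theorem}

The second part adapts the link between discrepancy and reconstruction found in~\cite{MN,NTZ}.

\begin{proof}
Let $\mathrm{vb}$ be the supremum, over finite sequences $c_j\in\cC$, of $\min_{s_j=\pm1}\|\sum_js_jc_j\|$. We use two published facts:
\begin{itemize}
\item $\Gamma\le C\log^{5/2}(2T)\,\mathrm{vb}$. This is the factorization theorem of~\cite{DNTT}, stated there with the root mean square in place of the smaller mean in \eqref{eq:Gamma}.
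\item Restricting to sequences of length at most $T$ reduces $\mathrm{vb}$ by at most a factor of two~\cite{LSV,DNTT}.
\end{itemize}

Choose $1\le m\le T$ and $c_1,\dots,c_m\in\cC$ to maximize
\[
\omega=\min\Big\{\Big\|\sum_js_jc_j\Big\|:\ s\in\{-1,0,1\}^m\text{ has at least }m/4\text{ nonzero entries}\Big\}.
\]
Any sequence of length at most $T$ can be signed in $O(\log 2T)$ rounds. Each round signs at least a quarter of the remaining vectors and contributes a sum of norm at most $\omega$. Hence $\mathrm{vb}\le C\omega\log(2T)$, and $\omega\ge2\ell$ for a suitable $c_0$. In both constructions below, unused users have the single load $0$ at zero cost.

For the first part, give user $j$ the feasible set $\{0,c_j,-c_j\}$, with $f_j(\pm c_j)=0$ and $f_j(0)=\omega/(2m)$. Then $\OPT\le\omega/2$. At any price, one of $\pm c_j$ has a nonpositive bill, so the user never chooses $0$. The social cost is therefore at least $\omega$.

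For the second part, let $k=\lfloor1/\mu\rfloor$ and draw $s$ uniformly from $\{-1,1\}^m$. For each $j$, take $k$ inflexible users with load $s_jc_j$ and $k$ flexible users with feasible set $\{c_j,-c_j\}$. All user costs vanish, so $\OPT=0$.

Let $Y$ be the total load of the flexible users, and let $\hat s\in\{-1,1\}^m$ minimize $\|Y+k\sum_j\hat s_jc_j\|$. If the social cost is below $k\omega$, then $\|\sum_j\frac12(\hat s_j-s_j)c_j\|<\omega$. In that case $\hat s$ has fewer than $m/4$ wrong entries.

Flipping $s_j$ changes $k$ inflexible users. By joint privacy, this changes the law of $Y$ by at most $0.4k\mu\le0.4$ in total variation. Each entry of $\hat s$ is therefore wrong with probability at least $0.3$. It follows that at least $m/4$ entries are wrong with probability at least $(0.3-0.25)/0.75=1/15$. So for some $s$, the social cost is at least $k\omega\ge\ell/\mu$ with probability at least $1/15$.
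\end{proof}

\section{Case Studies}\label{sec:cases}

We evaluate Theorem~\ref{thm:main} analytically in two settings, both with the norm $\|\cdot\|_\infty$.

\subsection{Peak Pricing}

\begin{corollary}\label{cor:peak}
Let $g(z)=\max_tz_t$, let $k\ge1$, and suppose that the users are cost minimizing with $|x_t|\le1$ for every feasible load. With probability at least $1-\beta$, the welfare loss of Algorithm~\ref{alg} is at most
\begin{enumerate}
\item $C\sqrt{k\log(2T)}\,L^2/\mu$, if every feasible load has energy $\sum_t|x_t|\le k$;
\item $C\sqrt k\,\log^{3/2}(2T)\,L^2/\mu$, if every feasible load has variation $\sum_t|x_{t+1}-x_t|\le k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\cC$ be the body defined by the stated constraints. In the first case $|x|^2\le k$ on $\cC$, so $\Sigma=kI$ gives $\Gamma\le\sqrt{2k\log(2T)}$.

In the second case we use wavelet noise, as in~\cite{XWG}. Extend $x$ to length $2^d<2T$ by repeating its last entry. Write $x=\alpha_0\mathbf 1+\sum_I\alpha_Ih_I$, where $h_I$ is $1$ and $-1$ on the two halves of the dyadic interval $I$ and $0$ elsewhere. Each $|\alpha_I|$ is at most $1$, and at most half the variation of $x$ in $I$. Hence $\alpha_0^2+\sum_I\alpha_I^2\le1+kd/2$.

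Put independent Gaussians of variance $1+kd/2$ in place of the coefficients and keep the first $T$ entries. The resulting covariance is feasible in \eqref{eq:Gamma}, and every entry has variance $(1+kd/2)(d+1)$. Thus $\Gamma\le C\sqrt k\log^{3/2}(2T)$.
\end{proof}

The second case covers on/off heaters that switch at most $k$ times a day, with any thermal constraints and any discomfort costs. For the two-period example in the introduction, the excess peak is $O(\log^2N)$ at fixed $\mu$ and $\beta$.

\subsection{Hard Capacity Limits}

Suppose that each period can serve at most $M$ users. Each user may occupy any set of at most $k$ periods and has an arbitrary value in $[0,1]$ for each such set, with value $0$ for the empty set. The case $k=1$ is the private matching problem of~\cite{HHRRW}.

\begin{corollary}\label{cor:cap}
Let $\alpha\in(0,1]$ and $M\ge C\sqrt{k\log(2T)}\,L^2/(\alpha\mu)$. There is a jointly $\mu$-private mechanism in which each user takes a favorite set at the posted price plus its offset. With probability at least $1-\beta$, no capacity is exceeded and the total value is within $\alpha N$ of the maximum.
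\end{corollary}

\begin{proof}
Let $\cC$ be the Euclidean ball of radius $\sqrt k$, and take $\Delta$ from Theorem~\ref{thm:main}. The hypothesis gives $M\ge6\Delta/\alpha$. Put $M'=M-2\Delta\ge M/2$ and $\kappa=2N/M'$. Apply the theorem with $g(z)=\max_t(z_t-M')_+$ and with costs equal to the values multiplied by $-1/\kappa$.

Let $V(b)$ be the best fractional value at capacity $b$. Then $V\le N$, and $V(b)/b$ is nonincreasing. If the outcome has value $V^\circ$ and system cost $g^\circ$, then
\[
V(M')-\kappa\Delta+\kappa g^\circ\le V^\circ\le V(M'+g^\circ)\le V(M')+\kappa g^\circ/2 .
\]
Hence $g^\circ\le2\Delta$, so the outcome is feasible. Also $V^\circ\ge V(M')-\kappa\Delta\ge V(M)-6N\Delta/M\ge V(M)-\alpha N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a convex Lipschitz system cost, bounded decreasing demand is enough to clear the market approximately through a private negotiation. When the users minimize costs, their own responses are nearly socially optimal, even if their choices are discrete. In large populations, the worst-case loss equals the error of one private reading of the total load, up to logarithmic factors.

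Several limits remain. The constants are far too large for direct use, and we have counted broadcasts while treating the operator's optimizations and log-concave integrals as exact. The users are price takers, and a learned controller is covered only if its demand is exactly decreasing. It would be useful to find a simple update with the same guarantee, and to allow small violations of Assumption~\ref{as:dec}.

\appendices
\section{Proof of Lemma~\ref{lem:search}}

Replacing $B$ by $v\mapsto B(c+\rho v)$, we may assume that $c=0$ and $\rho=1$. The weight $W$ is always log-concave. Its support is convex and has positive volume, because a cut keeps a neighborhood of the mean.

We use the following standard facts.
\begin{itemize}
\item[(F1)] Suppose a probability density on a bounded open convex set is proportional to $e^{-U}$, with $U$ of class $C^2$ and $\nabla^2U\succ0$. Then its covariance is at most $\E(\nabla^2U)^{-1}$. This is the Brascamp--Lieb inequality~\cite{BL,BoL}.
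\item[(F2)] A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>t)\le e^{1-t}$~\cite[Sec.~5]{LV}. Linear images of log-concave vectors are log-concave.
\item[(F3)] For a seminorm $\phi$ and $a\ge4$, Gaussian concentration gives $\Pr(\phi(Z)>a\,\E\phi(Z))\le e^{-(a-1)^2/\pi}\le e^{-a^2/8}$.
\end{itemize}
By (F2), $\Pr(X>1/10)>1/4$ and $\E|X|^k\le e\,k!$. Expanding the exponential gives
\begin{equation}\label{eq:mgf}
\E e^{tX}\le1+\frac{t^2}2+\frac{e|t|^3}{1-|t|}\le e^{t^2}\qquad\text{for }|t|\le\tfrac17 .
\end{equation}

\emph{The covariance is always small.} Let $H(y)=\E\|y+Z\|$. Since $\|y\|\le H(y)\le\|y\|+1$, the conjugate of $H$ has domain $K$, and $0\le\psi\le1$ there.

The function $H$ is smooth, and its Hessian is a Gaussian average of the distributional Hessian of the norm. It is positive definite, because a norm is not affine along any line through the origin. So $\nabla H$ is a diffeomorphism onto the interior of $K$, and $(\nabla^2\psi(\nabla H(y)))^{-1}=\nabla^2H(y)$~\cite[Thm.~26.5]{Rock}. Gaussian integration by parts gives
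\[
\tr\nabla^2H(y)=\E\big[Z\cdot(\nabla\|\cdot\|)(y+Z)\big]\le\E\|Z\|=1 .
\]
On the support of $W$, the function $-\log W$ is $n\psi$ plus an affine function. By (F1), at every iteration,
\begin{equation}\label{eq:trace}
\tr S\le1/n .
\end{equation}

\emph{The good event.} Let $v_l$ be the mean at the $l$th step, and write that step's new reading as $y'_l=b_l+\sigma Z_l$, where $b_l=b(v_l)$. The $Z_l$ can be drawn in advance as an independent sequence, and $v_l$ is determined before $Z_l$ is revealed. Set $v_l=0$ for steps that are never made. Consider these conditions.
\begin{enumerate}
\item The noise in every $y$, $y'$ and $\bar y$ has $|\cdot|_S$ at most $\tau$, for the current $S$.
\item The noise in every $\bar y$ has norm $\|\cdot\|$ at most $\tau/40$.
\item For all $k\le n^2$, we have $\|\sum_{l\le k}Z_l\|\le an$ and $\sum_{l\le k}Z_l\cdot v_l\ge-an$.
\end{enumerate}
Each single inequality fails with probability at most $e^{-a^2/8}$. For the last one, this is the Gaussian martingale bound with $|v_l|\le2$. For the others it follows from (F3), \eqref{eq:units}, \eqref{eq:trace} and $\tau=\sigma a/\sqrt n$.

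There are at most $4n^2+3(120n+1)\le2R/J$ inequalities. They all hold except with probability $(2R/J)e^{-a^2/8}=\beta/(2J)$. We assume from now on that they do.

\emph{An upper bound on the total weight.} At a step, $|y|_S\le3\tau$, so $|y'|_S\le5\tau$. Under the current density, the exponent in the update has mean zero and standard deviation at most $5\tau/(\sigma a)=5/\sqrt n\le1/7$. By \eqref{eq:mgf}, a step multiplies $\int W$ by at most $e^{25/n}$.

At a cut, $|y|_S>3\tau$, so $|\bar y|_S>\tau$. By (F2), a cut multiplies $\int W$ by at most $3/4<e^{-1/4}$. After $k\le n^2$ steps and $k'$ cuts, therefore,
\begin{equation}\label{eq:upper}
\int W\le\operatorname{vol}(K)\,e^{25n-k'/4}.
\end{equation}

\emph{Calm points survive the cuts.} Let $u\in K$ be calm, with $b_u\in B(u)$ and $\|b_u\|\le G$. Put $K_u=(1-\theta)u+\theta K\subset K$. Consider a cut made at the mean $m$. Since $B$ is increasing,
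\[
b(m)\cdot(u-m)\le b_u\cdot(u-m)\le2G .
\]
For $v\in K_u$ we have $\|v-u\|_*\le2\theta$ and $\|v-m\|_*\le2$. Using $2\Lambda\theta\le\gamma$ and $n\ge10^8$, we get
\[
\bar y\cdot(v-m)\le2G+2\gamma+\frac{\tau}{20}=482\gamma+\frac\tau{20}\le\frac\tau{10}<\frac{|\bar y|_S}{10}.
\]
No point of $K_u$ is ever removed.

\emph{A lower bound on the total weight.} The set $K_u$ has centroid $u'=(1-\theta)u$ and volume $\theta^T\operatorname{vol}(K)\ge e^{-n}\operatorname{vol}(K)$. By $\psi\le1$ and Jensen's inequality on $K_u$,
\[
\int W\ge\operatorname{vol}(K)\exp\Big(-2n+\frac1{\sigma a}\sum_{l\le k}y'_l\cdot(v_l-u')\Big).
\]
Comparing with \eqref{eq:upper} gives
\[
\frac1{\sigma a}\sum_{l\le k}y'_l\cdot(v_l-u')\le27n-\frac{k'}4 .
\]
By the third condition of the good event, replacing $y'_l$ with $b_l$ raises the left side by at most $2n$. Replacing $u'$ with $u$ then raises it by at most $n^2\cdot2\Lambda\theta/(\sigma a)\le n$. Thus, at all times and for every calm $u\in K$,
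\begin{equation}\label{eq:final}
\frac1{\sigma a}\sum_{l\le k}b_l\cdot(v_l-u)\le30n-\frac{k'}4 .
\end{equation}

If $u$ is a zero of $B$ in $K$, every summand in \eqref{eq:final} is nonnegative. Hence $k'\le120n$ at all times, and the search completes its $n^2$ steps. Taking $k=n^2$ in \eqref{eq:final} and using $\gamma=\sigma a/n$ proves \eqref{eq:regret}. \qed

\end{document}
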